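\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\de}{\,\mathrm{d}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\hm}{\mathrm{hom}}
\DeclareMathOperator{\per}{Per}
\DeclareMathOperator*{\essinf}{ess\,inf}

\title[Weinstock's inequality for Finsler disks]{Optimization of the Steklov eigenvalue with respect to the anisotropy: Weinstock's inequality for reversible Finsler disks}
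\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
On a bounded, simply connected, Lipschitz planar set, we maximize the first non-zero Steklov eigenvalue of the nonlinear anisotropic Laplacian with respect to the anisotropy, under a pointwise constraint on the area of its polar body. The anisotropy is a measurable, uniformly non-degenerate field of convex, centrally symmetric bodies, and it may be crystalline. We prove that the eigenvalue times the boundary mass is at most $2\pi$, and that equality forces the bodies to be ellipses. Thus Weinstock's inequality holds for all reversible Finsler disks endowed with the Holmes--Thompson area. The inequality fails for the Busemann--Hausdorff area and for every geometric mean of the two areas that gives it positive weight. Without central symmetry there is no upper bound.
\end{abstract}

\maketitle

\section{Introduction}

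Let $\Omega\subset\R^2$ be an open, bounded, simply connected set with Lipschitz boundary, and let $\mu=\rho\,\cH^1$ be a non-zero measure on $\partial\Omega$, with $0\le\rho\in L^\infty(\partial\Omega)$. These assumptions are in force throughout the paper. The \emph{first Steklov eigenvalue} is
\begin{equation}\label{eq:steklov}
\sigma(\Omega,\mu):=\min\left\{\int_\Omega|\nabla u|^2\de x\,:\,u\in H^1(\Omega),\ \int u\de\mu=0,\ \int u^2\de\mu=1\right\}.
\end{equation}
\emph{Weinstock's inequality}~\cite{Wei54} states that $\sigma(\Omega,\mu)\,\mu(\partial\Omega)\le2\pi$, with equality for the unit disk $B$ endowed with arc length. By uniformization it holds for every Riemannian metric on $\Omega$, and in this form it is the boundary counterpart of Hersch's theorem~\cite{Her70} on the best metric on the sphere. We ask whether one can do better with a non-Riemannian metric.

Denote by $\K_2$ the class of non-empty, open, bounded, convex subsets of $\R^2$ that are symmetric about the origin. For $K\in\K_2$ set
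\[
\Phi_K^\circ(\xi):=\sup_{y\in K}\xi\cdot y,\qquad K^\circ:=\{\Phi^\circ_K<1\},\qquad V(K):=|K||K^\circ|.
\]
These are the \emph{polar norm}, the \emph{polar body} and the \emph{Mahler volume} of $K$. Parini and Saracco~\cite{PS23} proposed to regard $K$ as the unknown of an optimization problem, and pointed out the analogy with Hersch's theorem. They minimized the anisotropic Cheeger constant under a constraint on either $|K|$ or $|K^\circ|$, and argued that the second is the natural one. With this constraint they found that the Euclidean norm is \emph{not} optimal for the disk.

We keep their constraint and take the analogy literally: we let the anisotropy vary from point to point, and we maximize a first non-zero eigenvalue. An \emph{anisotropy on $\Omega$} is a map $x\mapsto K(x)\in\K_2$ such that $x\mapsto\Phi^\circ_{K(x)}(\xi)$ is measurable for all $\xi$, and $\Lambda^{-1}B\subset K(x)\subset\Lambda B$ for some constant $\Lambda$. We let $\sigma_K(\Omega,\mu)$ be the minimum in~\eqref{eq:steklov} when the Dirichlet integral is replaced by
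\begin{equation}\label{eq:energy}
\E_K(u):=\int_\Omega\Phi^\circ_{K(x)}(\nabla u)^2\,\frac{|K(x)^\circ|}{\pi}\de x.
\end{equation}
For smooth norms, this is the first non-zero Steklov eigenvalue of the nonlinear anisotropic, or Finsler, Laplacian. The energy does not change if each $K(x)$ is dilated by a factor depending on $x$. Hence the weight in~\eqref{eq:energy} is equivalent to the constraint $|K(x)^\circ|=\pi$, and an anisotropy satisfying it will be called \emph{normalized}.

Geometrically, $K(x)$ is the unit tangent ball of a reversible Finsler metric. The weight $|K^\circ|/\pi$ is the density of its Holmes--Thompson area, while the other constraint considered in~\cite{PS23} leads to the Busemann--Hausdorff density $\pi/|K|$.

Our main result, Theorem~\ref{thm:main}, is that every anisotropy satisfies
\begin{equation}\label{eq:main}
\sigma_K(\Omega,\mu)\,\mu(\partial\Omega)\le2\pi .
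\end{equation}
Equality holds only for Riemannian metrics, and only in Weinstock's configuration (Theorem~\ref{thm:equality}). If $V(K(x))\le\pi^2-\delta$ almost everywhere, the constant improves by an amount depending on $\delta$ alone (Theorem~\ref{thm:gap}).

The constraint of~\cite{PS23} turns out to be exactly the borderline one. Consider the densities
\begin{equation}\label{eq:densities}
\omega_\alpha(K):=\left(\frac{|K^\circ|}{\pi}\right)^{1-\alpha}\left(\frac{\pi}{|K|}\right)^{\alpha}=\frac{|K^\circ|}{\pi}\left(\frac{\pi^2}{V(K)}\right)^{\alpha},\qquad\alpha\in\R.
\end{equation}
With $\omega_\alpha$ as the weight in~\eqref{eq:energy}, inequality~\eqref{eq:main} holds for all $\Omega$, $\mu$ and $K$ if and only if $\alpha\le0$ (Theorem~\ref{thm:alpha}).

The classical proof does not yield~\eqref{eq:main}. One may fix an auxiliary Riemannian metric, map $\Omega$ conformally onto $B$, and average over all linear test functions. If $h$ is the restriction of $\Phi^\circ_{K(x)}$ to the auxiliary unit circle and $\av{\cdot}$ is the mean over that circle, this costs the factor
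\begin{equation}\label{eq:loss}
\av{h^2}\av{h^{-2}},
\end{equation}
which exceeds $1$ unless $h$ is constant. We use no test function at all. A large eigenvalue provides, by duality, a loop of conjugate potentials with small energy and known boundary values. At each point of $\Omega$ their gradients are the velocity of a closed plane curve. The anisotropic isoperimetric inequality bounds the area enclosed by this curve, and Stokes' formula computes the integral of this area over $\Omega$. A second application of Stokes' formula, together with Busemann's random simplex inequality, gives the rigidity.

Two earlier ideas enter this argument. Conjugate functions were used for the linear Steklov problem by Hersch, Payne and Schiffer~\cite{HPS74}. Burago and Ivanov~\cite{BI12} bounded an average of Jacobians through Minkowski's inequality, in order to prove that planes minimize area in normed spaces; Bernig~\cite{Ber14} related their method to centroid bodies.

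To our knowledge, \eqref{eq:main} is new even for constant $K$. The closest works concern convex sets and a fixed norm: see~\cite{PT19} for the anisotropic boundary momentum inequality, and~\cite{AP21,WW26} for bounds on Steklov eigenvalues of $p$-Laplace type operators. Eigenvalue estimates on Finsler manifolds involving curvature and uniformity constants are in~\cite{KSYZ}. For \emph{linear} Finsler Laplacians, which are different operators, see~\cite{BC13,AMV26}.

In Section~\ref{sec:prelim} we prove two inequalities for loops and construct the conjugate potentials. Section~\ref{sec:main} contains the main results. In Section~\ref{sec:examples} we study periodic anisotropies. We obtain there a nonlinear version of the Keller--Dykhne identity, and we show that neither the constraint nor the symmetry can be relaxed in the ways described above. The minimization questions left open in~\cite{PS23} are not addressed.

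\section{Preliminary results}\label{sec:prelim}

We write $\xi\wedge a:=\xi_1a_2-\xi_2a_1$, $e_\theta:=(\cos\theta,\sin\theta)$, and $\av{f}:=\frac1{2\pi}\int_0^{2\pi}f(\theta)\de\theta$. For $K\in\K_2$ we set
\[
N_K(a):=\sup\{\xi\wedge a\,:\,\xi\in K^\circ\}.
\]
The norms $\Phi_K^\circ$ and $N_K$ are dual to each other with respect to $\wedge$, and the unit ball of $N_K$ is $K$ rotated by a right angle. We recall the Blaschke--Santal\'o inequality~\cite[Sect.~10.5]{Sch14}: $V(K)\le\pi^2$, with equality if and only if $K$ is an ellipse.

\subsection{The anisotropic isoperimetric inequality for loops}

Let $\cL$ be the Hilbert space of all $a\in L^2(\R/2\pi\Z;\R^2)$ with $a(\theta+\pi)=-a(\theta)$. Each $a\in\cL$ has a unique primitive in $\cL$, namely
\[
Pa(\theta):=\frac12\int_{\theta-\pi}^{\theta}a(\varphi)\de\varphi,
\]
and $P$ is a compact operator. We define
\[
\A(a):=\av{Pa\wedge a},\qquad\cN_K(a):=\av{N_K(a)^2}.
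\]
Thus $\pi\A(a)$ is the signed area enclosed by the curve $Pa$. The quadratic form $\A$ is weakly continuous on bounded sets, and $\av{Pa\wedge b}=\av{Pb\wedge a}$ by integration by parts.

If $|K^\circ|=\pi$, we call \emph{uniform parametrization} of $\partial K^\circ$ a Lipschitz curve $\gamma\in\cL$ that runs once through $\partial K^\circ$ with $\gamma\wedge\gamma'=1$ a.e. Such a curve exists and is unique up to a shift of $\theta$.

We need the anisotropic isoperimetric inequality, with its equality cases, for non-smooth norms and for curves that may intersect themselves. We include a proof, which follows Clarke's dual action principle~\cite{Cla79}.

\begin{prop}\label{prop:wulff}
Let $K\in\K_2$ with $|K^\circ|=\pi$. Then $\A(a)\le\cN_K(a)$ for all $a\in\cL$. Equality holds if and only if $Pa=r\gamma$, where $r\ge0$ and $\gamma$ is a uniform parametrization of $\partial K^\circ$. In this case $\A(a)=r^2$.
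\end{prop}

\begin{proof}
Let $m$ be the maximum of $\A$ on the weakly compact set $\{\cN_K\le1\}$, so that $\A\le m\,\cN_K$. If $\gamma$ is a uniform parametrization, then $\gamma'$ is tangent to $\partial K^\circ$, whence $N_K(\gamma')=\gamma\wedge\gamma'=1$ a.e. Thus $\A(\gamma')=\cN_K(\gamma')=1$, and $m\ge1$.

Let $a\ne0$ satisfy $\A(a)=m\,\cN_K(a)$, and set $\zeta:=Pa$. We apply $\A\le m\,\cN_K$ to $a+t(b-a)$, use the convexity of $\cN_K$, and let $t\to0^+$. This gives
\[
2\av{\zeta\wedge b}-m\,\cN_K(b)\le2\av{\zeta\wedge a}-m\,\cN_K(a)\qquad\text{for all }b\in\cL.
\]
The integrands are $\pi$-periodic and $b$ is arbitrary on $[0,\pi)$. Hence, for a.e.\ $\theta$, the vector $a(\theta)$ maximizes $b\mapsto2\zeta(\theta)\wedge b-mN_K(b)^2$ over $\R^2$. By duality of the two norms,
\begin{equation}\label{eq:EL}
\Phi^\circ_K(\zeta)=mN_K(a),\qquad\zeta\wedge a=\Phi_K^\circ(\zeta)N_K(a)\qquad\text{a.e.}
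\end{equation}

We claim that the Lipschitz function $r:=\Phi^\circ_K\circ\zeta$ is constant. Fix $\theta$ at which $r$ is differentiable, $\zeta'(\theta)=a(\theta)$, and~\eqref{eq:EL} holds. If $r(\theta)=0$, then $r'(\theta)=0$ by minimality. Otherwise $a(\theta)\ne0$, and the function
\[
t\mapsto r(t)N_K(a(\theta))-\zeta(t)\wedge a(\theta)
\]
is non-negative and vanishes at $\theta$. Its derivative there is $r'(\theta)N_K(a(\theta))$, so again $r'(\theta)=0$.

Thus $r$ is a positive constant, and $\zeta\wedge\zeta'=r^2/m$ by~\eqref{eq:EL}. The closed curve $\zeta$ then runs counterclockwise through $r\,\partial K^\circ$ a number $k\ge1$ of times, so that $kr^2=\A(a)=r^2/m$. Since $m\ge1$, we get $k=m=1$, and all the assertions follow.
\end{proof}

\subsection{The area enclosed by the second primitive}

We set
\[
\D(a):=\A(Pa)-\A(a).
\]
This form has no sign on $\cL$, but it has one on the extremals of Proposition~\ref{prop:wulff}.

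\begin{prop}\label{prop:busemann}
Let $K\in\K_2$ with $|K^\circ|=\pi$, and let $a\in\cL\setminus\{0\}$ satisfy $\A(a)=\cN_K(a)$. Then $\D(a)\ge0$, with equality if and only if $K$ is an ellipse.
\end{prop}

\begin{proof}
By homogeneity we can assume that $Pa=\gamma$ is a uniform parametrization, so that $\A(a)=1$. We have $\gamma(\varphi)\wedge\gamma(\theta)\ge0$ for $\theta-\pi\le\varphi\le\theta$. Moreover, $(t,\theta)\mapsto t\gamma(\theta)$, for $0<t<1$, parametrizes $K^\circ\setminus\{0\}$ with Jacobian $t$. Therefore
\[
\A(\gamma)=\frac1{8\pi}\int_0^{2\pi}\!\!\int_0^{2\pi}|\gamma(\varphi)\wedge\gamma(\theta)|\de\varphi\de\theta=\frac9{8\pi}\int_{K^\circ}\int_{K^\circ}|\xi\wedge\eta|\de\xi\de\eta .
\]
Busemann's random simplex inequality~\cite{Bus53} states that, among convex bodies of given area, the last integral is minimized exactly by the ellipses centered at the origin. For $K^\circ=B$ we can take $\gamma(\theta)=e_\theta$, which gives $\A(\gamma)=1$.
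\end{proof}

\subsection{Conjugate potentials}

We orient the Jordan curve $\partial\Omega$ counterclockwise and denote by $\partial_\tau$ the tangential derivative. If $u,w\in H^1(\Omega)$ and the trace of $w$ is Lipschitz, Stokes' formula reads
\begin{equation}\label{eq:stokes}
\int_\Omega\nabla u\wedge\nabla w\de x=\int_{\partial\Omega}u\,\partial_\tau w\de\cH^1 .
\end{equation}
Indeed, it holds for Lipschitz $w$, and the left-hand side vanishes for $w\in H^1_0(\Omega)$.

\begin{prop}\label{prop:conjugate}
Let $K$ be a normalized anisotropy on $\Omega$. Let $g\colon\partial\Omega\to\R$ be Lipschitz, and suppose that
\[
\left|\int_{\partial\Omega}u\,\partial_\tau g\de\cH^1\right|\le M\,\E_K(u)^{\frac12}\qquad\text{for all }u\in H^1(\Omega).
\]
Then there exists $w\in H^1(\Omega)$ with trace $g$ such that $\int_\Omega N_{K(x)}(\nabla w)^2\de x\le M^2$.
\end{prop}

\begin{proof}
Let $G$ be a Lipschitz extension of $g$. Endow $L^2(\Omega;\R^2)$ with the norm $(\int\Phi^\circ_{K(x)}(\xi)^2)^{1/2}$, whose dual for the pairing $\int\xi\wedge a$ is $(\int N_{K(x)}(a)^2)^{1/2}$. By~\eqref{eq:stokes}, the functional $\xi\mapsto\int\xi\wedge\nabla G$ has norm at most $M$ on the subspace of gradients. The Hahn--Banach theorem gives $a\in L^2(\Omega;\R^2)$ with
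\[
\int_\Omega N_{K(x)}(a)^2\de x\le M^2,\qquad\int_\Omega\nabla u\wedge(a-\nabla G)\de x=0\quad\text{for all }u\in H^1(\Omega).
\]
The extension by zero of $a-\nabla G$ is then curl-free in $\R^2$, so it equals $\nabla z$ for some $z\in H^1_{\mathrm{loc}}(\R^2)$. Since $\R^2\setminus\overline\Omega$ is connected, we can assume that $z=0$ there. Hence $z\in H^1_0(\Omega)$, and we take $w:=G+z$.
\end{proof}

\section{Main results}\label{sec:main}

In the proofs of the three theorems below we assume, as we may, that $K$ is normalized and that $\mu(\partial\Omega)=2\pi$. We write $\sigma:=\sigma_K(\Omega,\mu)>0$, and we fix a Lipschitz map $s\colon\partial\Omega\to\R/2\pi\Z$ with $\partial_\tau s=\rho$. This map has degree one and pushes $\mu$ forward to arc length.

\begin{thm}\label{thm:main}
Let $\Omega\subset\R^2$ be open, bounded, simply connected and Lipschitz, and let $\mu=\rho\,\cH^1\neq0$ with $0\le\rho\in L^\infty(\partial\Omega)$. Then every anisotropy $K$ on $\Omega$ satisfies
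\[
\sigma_K(\Omega,\mu)\,\mu(\partial\Omega)\le2\pi .
\]
\end{thm}

\begin{proof}
Set $g_\theta:=\sin(s-\theta)$. The function $\cos(s-\theta)$ has zero $\mu$-mean, and its square has integral $\pi$. Hence, if $\bar u$ is the $\mu$-mean of $u\in H^1(\Omega)$,
\[
\left|\int_{\partial\Omega}u\,\partial_\tau g_\theta\de\cH^1\right|=\left|\int(u-\bar u)\cos(s-\theta)\de\mu\right|\le\left(\frac\pi\sigma\right)^{\frac12}\E_K(u)^{\frac12}.
\]
By Proposition~\ref{prop:conjugate}, $g_\theta$ has an extension $\tilde w_\theta$ with $\int_\Omega N_{K(x)}(\nabla\tilde w_\theta)^2\le\pi/\sigma$.

To obtain a family that is measurable in $\theta$, consider on $[0,\pi)$ the step functions $\theta\mapsto\tilde w_{\frac\pi n\lfloor n\theta/\pi\rfloor}$. They are bounded in $L^2(0,\pi;H^1(\Omega))$. Let $\theta\mapsto w_\theta$ be the weak limit of a subsequence, extended by $w_{\theta+\pi}:=-w_\theta$. Then $w_\theta$ has trace $g_\theta$ for a.e.\ $\theta$. For a.e.\ $x\in\Omega$ the loop
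\[
a_x(\theta):=\nabla w_\theta(x)
\]
belongs to $\cL$, and by weak lower semicontinuity and Fubini's theorem
\begin{equation}\label{eq:upper}
\int_\Omega\cN_{K(x)}(a_x)\de x\le\frac\pi\sigma .
\end{equation}

The operator $P$, acting on the variable $\theta$, commutes with the gradient and with the trace. The traces of $w_\theta$, $(Pw)_\theta$ and $(P^2w)_\theta$ are therefore $\sin(s-\theta)$, $\cos(s-\theta)$ and $-\sin(s-\theta)$. By~\eqref{eq:stokes}, for a.e.\ $\theta$,
\begin{align*}
\int_\Omega\nabla(Pw)_\theta\wedge\nabla w_\theta\de x&=\int\cos^2(s-\theta)\de\mu=\pi,\\
\int_\Omega\nabla(P^2w)_\theta\wedge\nabla(Pw)_\theta\de x&=\int\sin^2(s-\theta)\de\mu=\pi .
\end{align*}
Averaging in $\theta$, we obtain
\begin{equation}\label{eq:null}
\int_\Omega\A(a_x)\de x=\pi,\qquad\int_\Omega\D(a_x)\de x=0 .
\end{equation}
Proposition~\ref{prop:wulff} and~\eqref{eq:upper} now give
\begin{equation}\label{eq:chain}
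\pi=\int_\Omega\A(a_x)\de x\le\int_\Omega\cN_{K(x)}(a_x)\de x\le\frac\pi\sigma,
\end{equation}
that is, $\sigma\le1$.
\end{proof}

The second identity in~\eqref{eq:null} has not been used yet. It is the one that singles out ellipses.

We identify $\R^2$ with $\mathbb C$ and recall some facts from~\cite[Chaps.~3 and~5]{AIM09}. A non-constant map $\Psi\in H^1(\Omega;\R^2)$ with $|D\Psi|^2\le C\det D\Psi$ a.e.\ has positive Jacobian a.e. It factors as $F\circ\Psi_0$, where $\Psi_0\colon\Omega\to B$ is a quasiconformal homeomorphism and $F$ is holomorphic. Quasiconformal homeomorphisms between Jordan domains extend to homeomorphisms of the closures, and composition with them preserves the spaces $H^1_0$ and $H^1\cap L^\infty$.

\begin{thm}\label{thm:equality}
Equality holds in Theorem~\ref{thm:main} if and only if there is a quasiconformal homeomorphism $\Psi\colon\Omega\to B$ such that $D\Psi(x)K(x)$ is a disk for a.e.\ $x$, and whose boundary extension pushes $\mu$ forward to a multiple of arc length. In particular, equality implies that $K(x)$ is an ellipse for a.e.\ $x$.
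\end{thm}

\begin{proof}
Suppose that $\Psi$ exists. Given $u\in C^1(\overline\Omega)$ with zero $\mu$-mean, the function $v:=u\circ\Psi^{-1}$ belongs to $H^1(B)\cap C(\overline B)$. Changing variables and using $\sigma(B,\cH^1)=1$, we find
\[
\E_K(u)=\int_B|\nabla v|^2\de x\ge\int_{\partial B}v^2\de\cH^1=\int u^2\de\mu .
\]
By density $\sigma\ge1$, so equality holds.

Conversely, let $\sigma=1$. By~\eqref{eq:chain}, $\A(a_x)=\cN_{K(x)}(a_x)$ for a.e.\ $x$. Proposition~\ref{prop:busemann} gives $\D(a_x)\ge0$, and then $\D(a_x)=0$ a.e.\ by~\eqref{eq:null}. Hence, for a.e.\ $x$, either $a_x=0$ or $K(x)$ is an ellipse.

The uniform parametrizations of an ellipse have the form $Te_\theta$ with $T\in\mathrm{SL}(2)$. By Proposition~\ref{prop:wulff}, we can thus write $Pa_x(\theta)=M(x)e_\theta$, where either $M(x)=0$ or
\begin{equation}\label{eq:M}
M(x)B=r(x)K(x)^\circ,\qquad\det M(x)=r(x)^2>0 .
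\end{equation}
Define $\Psi:=2\av{(Pw)_\theta\,e_\theta}\in H^1(\Omega;\R^2)$. Its trace is $e^{is}$ and $D\Psi=M^{T}$. As the bodies $K(x)^\circ$ are uniformly bounded, $|D\Psi|^2\le C\det D\Psi$. Therefore $\det D\Psi>0$ a.e., and~\eqref{eq:M} holds a.e. This means that $\Phi^\circ_{K(x)}(D\Psi(x)^T\eta)=r(x)|\eta|$ for all $\eta$, that is, $D\Psi(x)K(x)=r(x)B$.

It remains to see that $\Psi$ is a homeomorphism. Write $\Psi=F\circ\Psi_0$, and let $G$ be a Lipschitz extension of $e^{is}$. Then $F-G\circ\Psi_0^{-1}\in H_0^1(B;\R^2)$, so $F$ is the harmonic extension of $e^{is}\circ\Psi_0^{-1}$. This boundary function is continuous and unimodular, and it has degree one. Being holomorphic, $F$ is a Blaschke product of degree one. Thus $\Psi$ is a quasiconformal homeomorphism onto $B$ with boundary values $e^{is}$.
\end{proof}

We now show that anisotropies that stay away from ellipses stay away from the optimal value, uniformly in $\Omega$, $\mu$ and $\Lambda$.

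\begin{thm}\label{thm:gap}
For every $\delta>0$ there exists $c(\delta)>0$ such that, in the setting of Theorem~\ref{thm:main}, if $V(K(x))\le\pi^2-\delta$ for a.e.\ $x$, then
\[
\sigma_K(\Omega,\mu)\,\mu(\partial\Omega)\le2\pi\,(1-c(\delta)).
\]
\end{thm}

\begin{proof}
We claim that there are $t,c>0$, depending only on $\delta$, such that
\begin{equation}\label{eq:improved}
\A(a)-t\,\D(a)\le(1-c)\,\cN_H(a)
\end{equation}
for all $a\in\cL$ and all $H\in\K_2$ with $|H^\circ|=\pi$ and $V(H)\le\pi^2-\delta$. Once this is known, we take $a=a_x$ and $H=K(x)$ and integrate over $\Omega$. By~\eqref{eq:upper} and~\eqref{eq:null} we get $\pi\le(1-c)\pi/\sigma$, as desired.

Inequality~\eqref{eq:improved} is unchanged if the same element of $\mathrm{SL}(2)$ is applied to $a$ and to $H^\circ$. By John's theorem we can then assume $2^{-1/2}B\subset H^\circ\subset2^{1/2}B$. Let $X$ be the set of pairs $(H,a)$ with $H$ subject to these conditions and $\cN_H(a)\le1$. We endow it with the product of the Hausdorff topology and the weak topology.

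If $H_n\to H$, then $N_{H_n}/N_H\to1$ uniformly on $\R^2\setminus\{0\}$. Hence $(H,a)\mapsto\cN_H(a)$ is lower semicontinuous, and $X$ is compact by Blaschke's selection theorem. The functions $\A$ and $\D$ are continuous on $X$.

By Propositions~\ref{prop:wulff} and~\ref{prop:busemann}, we have $\A\le1$ on $X$, and $\D>0$ wherever $\A=1$. On the compact set $X\cap\{\D\le0\}$ we thus have $\A\le1-\eta$ for some $\eta>0$. Choose $t>0$ with $t\max_X|\D|<\eta$. Then $\A-t\D<1$ at every point of $X$, so its maximum is $1-c$ with $c>0$. The claim follows by homogeneity.
\end{proof}

Let us specialize to a constant anisotropy $K\in\K_2$. We set $\mu_K:=\Phi_K^\circ(\nu_\Omega)\,\cH^1$, whose mass is the anisotropic perimeter $\per_K(\Omega)$, and
\[
\varsigma_K(\Omega):=\min\left\{\int_\Omega\Phi_K^\circ(\nabla u)^2\de x\,:\,\int u\de\mu_K=0,\ \int u^2\de\mu_K=1\right\}.
\]

\begin{cor}\label{cor:constant}
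Let $\Omega\subset\R^2$ be open, bounded, simply connected and Lipschitz.
\begin{enumerate}
\item For every $K\in\K_2$ one has $\varsigma_K(\Omega)\per_K(\Omega)\,|K^\circ|\le2\pi^2$. Equality holds if and only if $K$ is an ellipse and $\Omega$ is a translate of a dilation of $K$.
\item The maximizers of $K\mapsto\sigma_K(B,\cH^1)$ in $\K_2$ are exactly the disks.
\end{enumerate}
\end{cor}

\begin{proof}
Since $\varsigma_K(\Omega)|K^\circ|=\pi\sigma_K(\Omega,\mu_K)$, Theorems~\ref{thm:main} and~\ref{thm:equality} give the bounds and show that the listed configurations attain them.

Suppose that equality holds. Then $K$ is an ellipse, and we pick $T\in\mathrm{SL}(2)$ such that $TK$ is a disk. With $\Psi$ as in Theorem~\ref{thm:equality}, the map $F:=T\circ\Psi^{-1}$ is conformal from $B$ onto $T\Omega$.

In case (1), $T$ pushes $\mu_K$ forward to a multiple of arc length, so $|F'|$ is constant a.e.\ on $\partial B$. Lipschitz domains are Smirnov domains~\cite[Chap.~7]{Pom92}, that is, $\log|F'|$ is the Poisson integral of its boundary values. Hence $F$ is affine and $T\Omega$ is a disk.

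In case (2), $\Psi$ coincides on $\partial B$ with a rotation $R$. The harmonic maps $F$ and $TR^{-1}$ agree on $\partial B$, hence on $B$. So $T$ is conformal and $K$ is a disk.
\end{proof}

\section{Examples}\label{sec:examples}

In this section we consider rapidly oscillating anisotropies. Let $Y:=\R^2/\Z^2$, and let $W(y,\xi)$ be measurable in $y\in Y$, convex in $\xi$, and comparable to $|\xi|^2$. Set
\[
W_\hm(\xi):=\min_{\varphi\in H^1(Y)}\int_YW(y,\xi+\nabla\varphi)\de y .
\]
By the homogenization theorem~\cite[Chap.~24]{DM93}, whenever $u_n\rightharpoonup u$ in $H^1(B)$,
\[
\liminf_{n\to\infty}\int_BW(nx,\nabla u_n)\de x\ge\int_BW_\hm(\nabla u)\de x .
\]
Let $\sigma^{(n)}$ be the minimum in~\eqref{eq:steklov} for $\Omega=B$, $\mu=\cH^1$ and the energy $\int_BW(nx,\nabla u)$. The minimizers are bounded in $H^1(B)$, and the two constraints pass to weak limits by compactness of the trace. Therefore
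\begin{equation}\label{eq:transfer}
W_\hm\ge\kappa|\cdot|^2\qquad\Longrightarrow\qquad\liminf_{n\to\infty}\sigma^{(n)}\ge\kappa .
\end{equation}

\subsection{Homogenized anisotropies}

For a periodic anisotropy $K$ and $W=(\Phi^\circ_{K(y)})^2$, one has $W_\hm=(\Phi^\circ_{K_\hm})^2$ for some $K_\hm\in\K_2$. If all the $K(y)$ are ellipses of the same area, then $K_\hm$ is an ellipse of that area; this goes back to Keller and Dykhne~\cite{Kel64,Dyk71}. The proof of Theorem~\ref{thm:main} gives a nonlinear version of this fact.

\begin{prop}\label{prop:hom}
Every periodic anisotropy $K$ satisfies
\[
|K_\hm^\circ|\ge\essinf_{y}|K(y)^\circ|,\qquad|K_\hm|\ge\essinf_y|K(y)|.
\]
In particular, if each $K(y)$ is a rotation of a fixed $H\in\K_2$, then $V(K_\hm)\ge V(H)$.
\end{prop}

\begin{proof}
Let $\mathcal G$ be the space of curl-free fields in $L^2(Y;\R^2)$, that is, of the fields $\xi+\nabla\varphi$. For two such fields, the mean of the wedge product is the wedge product of the means.

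For the first inequality we can assume, by scaling and monotonicity, that $K$ is normalized. Given $\bar a\in\R^2$, the functional $\xi+\nabla\varphi\mapsto\xi\wedge\bar a$ has norm at most $N_{K_\hm}(\bar a)$ on $\mathcal G$. As in Proposition~\ref{prop:conjugate}, the Hahn--Banach theorem yields $a\in\mathcal G$ with mean $\bar a$ and $\int_YN_{K(y)}(a)^2\le N_{K_\hm}(\bar a)^2$. Doing so for each value of a step function $\bar a\in\cL$, we obtain loops $a_y\in\cL$ with
\[
\A(\bar a)=\int_Y\A(a_y)\de y\le\int_Y\cN_{K(y)}(a_y)\de y\le\cN_{K_\hm}(\bar a).
\]
By density, $\A\le\cN_{K_\hm}$ on $\cL$. By Proposition~\ref{prop:wulff} and scaling, the maximum of $\A/\cN_{K_\hm}$ is $\pi/|K_\hm^\circ|$. Hence $|K^\circ_\hm|\ge\pi$.

For the second inequality, define $\tilde K(y)$ by $\Phi^\circ_{\tilde K(y)}=N_{K(y)}$, so that $|\tilde K(y)^\circ|=|K(y)|$. The property of $\mathcal G$ noted above and the Cauchy--Schwarz inequality give $\xi\wedge\bar a\le\Phi^\circ_{K_\hm}(\xi)\,\Phi^\circ_{\tilde K_\hm}(\bar a)$. Thus $N_{K_\hm}\le\Phi^\circ_{\tilde K_\hm}$, and so $|K_\hm|\ge|\tilde K^\circ_\hm|$. We conclude by applying the first inequality to $\tilde K$.
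\end{proof}

\subsection{Other volume constraints}

Let $\sigma_K^\alpha$ be the eigenvalue obtained by replacing the weight in~\eqref{eq:energy} with the density $\omega_\alpha(K(x))$ of~\eqref{eq:densities}.

\begin{thm}\label{thm:alpha}
If $\alpha\le0$, then $\sigma^\alpha_K(\Omega,\mu)\,\mu(\partial\Omega)\le2\pi$ in the setting of Theorem~\ref{thm:main}. If $\alpha>0$, there exist smooth anisotropies $K$ on $\overline B$, with all the $K(x)$ as close to $B$ as we wish, such that $\sigma^\alpha_K(B,\cH^1)\,\cH^1(\partial B)>2\pi$.
\end{thm}

\begin{proof}
For $\alpha\le0$ we have $\omega_\alpha\le\omega_0$ by the Blaschke--Santal\'o inequality, and Theorem~\ref{thm:main} applies. Let $\alpha>0$. By~\eqref{eq:transfer}, it suffices to find a smooth periodic $K$, close to $B$, such that $W:=\omega_\alpha(K)(\Phi^\circ_K)^2$ satisfies $W_\hm>1$ on the unit circle.

\emph{Step 1: the profile.} Let $\beta\ne0$ be a smooth $\pi$-periodic function with $\av\beta=0$, supported in $[-\ell,\ell]+\pi\Z$. Set
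\[
q(\theta):=\av{(3-4\alpha)\beta^2+\alpha\beta'^2}+\beta(\theta)^2-\big(2\beta(\theta)\cos\theta-\beta'(\theta)\sin\theta\big)^2 .
\]
If $\ell^2\le\alpha/4$, the last square is at most $8\beta^2+\frac\alpha2\beta'^2$, and so
\[
\av q\ge\frac\alpha2\av{\beta'^2}-4(1+\alpha)\av{\beta^2}.
\]
Since $\av{\beta'^2}\ge(\pi/2\ell)^2\av{\beta^2}$, we can fix $\ell$ and $\beta$ so that $\av q>0$.

\emph{Step 2: the directions.} Given $J\in\mathbb N$, choose $k_1,\dots,k_J\in\Z^2\setminus\{0\}$ with arguments $\theta_j$ such that $|\theta_j-j\pi/J|\le J^{-2}$. These vectors are pairwise non-parallel. The function $q$ is smooth and $\pi$-periodic, so we can fix $J$ large enough that
\begin{equation}\label{eq:riemann}
\frac1J\sum_{j=1}^Jq(\theta-\theta_j)\ge\frac12\av q\qquad\text{for all }\theta .
\end{equation}
We define $K(y)$ by
\[
\Phi^\circ_{K(y)}(e_\theta)=h(y,\theta):=1+\varepsilon b(y,\theta),\qquad b(y,\theta):=\sqrt{\frac2J}\sum_{j=1}^J\cos(2\pi k_j\cdot y)\,\beta(\theta-\theta_j).
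\]
For small $\varepsilon>0$ this is a smooth, strictly convex body in $\K_2$.

\emph{Step 3: the expansion.} Primes denote derivatives in $\theta$, and all error terms are uniform in $y$ and $\theta$. From $|K^\circ|=\pi\av{h^{-2}}$, $|K|=\pi\av{h^2-h'^2}$ and $\av b=0$ we get
\[
\omega_\alpha(K(y))=1+\varepsilon^2\av{(3-4\alpha)b^2+\alpha b'^2}+O(\varepsilon^3).
\]
The functions $\sqrt2\cos(2\pi k_j\cdot y)$ are orthonormal and have zero mean. Hence
\begin{equation}\label{eq:voigt}
\int_YW(y,e_\theta)\de y=1+\varepsilon^2\av{(3-4\alpha)\beta^2+\alpha\beta'^2}+\frac{\varepsilon^2}J\sum_{j}\beta(\theta-\theta_j)^2+O(\varepsilon^3).
\end{equation}
The function $W(y,\cdot)$ is of class $C^1$, and away from the origin its Hessian is at least $2(1-C\varepsilon)$ times the identity. Moreover,
\[
\nabla_\xi W(y,e_\theta)=2e_\theta+2\varepsilon Z(y)+O(\varepsilon^2),\qquad Z:=2b\,e_\theta+b'\,e_{\theta+\frac\pi2}.
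\]
Let $\Pi$ be the orthogonal projection of $L^2(Y;\R^2)$ onto the gradients of periodic functions. It sends $\cos(2\pi k_j\cdot y)\,v$ to $\cos(2\pi k_j\cdot y)(v\cdot e_{\theta_j})e_{\theta_j}$, so
\begin{equation}\label{eq:proj}
\|\Pi Z\|_2^2=\frac1J\sum_j\big(2\beta(\theta-\theta_j)\cos(\theta-\theta_j)-\beta'(\theta-\theta_j)\sin(\theta-\theta_j)\big)^2 .
\end{equation}
For $\varphi\in H^1(Y)$ we have $\int_Y\nabla\varphi=0$, and therefore
\begin{align*}
\int_Y\big(W(y,e_\theta+\nabla\varphi)-W(y,e_\theta)\big)\de y&\ge(1-C\varepsilon)\|\nabla\varphi\|_2^2-2\big(\varepsilon\|\Pi Z\|_2+C\varepsilon^2\big)\|\nabla\varphi\|_2\\
&\ge-\varepsilon^2\|\Pi Z\|_2^2+O(\varepsilon^3).
\end{align*}
Combining this with~\eqref{eq:voigt}, \eqref{eq:proj} and~\eqref{eq:riemann}, we conclude that
\[
W_\hm(e_\theta)\ge1+\frac{\varepsilon^2}J\sum_jq(\theta-\theta_j)+O(\varepsilon^3)\ge1+\frac{\varepsilon^2}{4}\av q
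\]
for all $\theta$, provided that $\varepsilon$ is small enough.
\end{proof}

\subsection{Non-symmetric anisotropies}

The definition of $\sigma_K$ still makes sense if the convex bodies $K(x)$ are not symmetric. We show that no bound survives. A similar phenomenon was found in~\cite{BC13} for a linear Finsler Laplacian.

\begin{prop}\label{prop:nonsym}
The supremum of $\sigma_K(B,\cH^1)$, among piecewise constant fields $K$ of translates of $B$ containing the origin, is $+\infty$.
\end{prop}

\begin{proof}
The construction is a grid of one-way streets. Let $\chi(z)$ be the sign of $\sin(2\pi z)$, and set $v_1(y):=(\chi(y_2),0)$ and $v_2(y):=(0,\chi(y_1))$. For $0<t<1$ let
\[
K(y):=B+\frac t{\sqrt2}\,\big(v_1(y)+v_2(y)\big).
\]
For a.e.\ $y$ we have $|K(y)^\circ|/\pi=\av{(1+t\cos\theta)^{-2}}=(1-t^2)^{-3/2}$. Since $1-\sqrt2\,t+t^2<1$, the body $K(y)$ contains $v_1(y)$ and $v_2(y)$, and so $\Phi^\circ_{K(y)}(\xi)\ge v_i(y)\cdot\xi$ for $i=1,2$.

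Let $|\xi_1|\ge|\xi_2|$, the other case being symmetric, and let $\varphi\in H^1(Y)$. On half of the horizontal circles of $Y$, the mean of $v_1\cdot(\xi+\nabla\varphi)$ equals $|\xi_1|$. Jensen's inequality on these circles gives
\[
\int_Y\Phi^\circ_{K(y)}(\xi+\nabla\varphi)^2\de y\ge\frac12\xi_1^2\ge\frac14|\xi|^2 .
\]
Thus~\eqref{eq:transfer} applies with $\kappa=\frac14(1-t^2)^{-3/2}$, and we let $t\to1$.
\end{proof}

\section{Final remarks and open questions}

Under the constraint on the polar body, the Euclidean norm is the best constant anisotropy for the Steklov eigenvalue of the disk, although by~\cite{PS23} it is not for its Cheeger constant. Our method leaves the following questions unanswered.
\begin{itemize}
\item Does Hersch's bound $8\pi$, for the first non-zero eigenvalue times the area, hold for reversible Finsler spheres with the Holmes--Thompson area? Hersch's argument, run in the conformal class of the John ellipses, loses the factor~\eqref{eq:loss}. Since $\max h^2\le2\min h^2$, this factor is at most $9/8$, which gives $9\pi$. Our proof does not carry over, because the extremal eigenfunctions form a two-sphere instead of a loop.
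\item What is the optimal order of $c(\delta)$ in Theorem~\ref{thm:gap} as $\delta\to0$?
\item The examples of Theorem~\ref{thm:alpha} oscillate. Does Weinstock's inequality hold for the Busemann--Hausdorff density when $K$ is constant?
\end{itemize}

\begin{rem}
The proof of Theorem~\ref{thm:main} also gives a version of the Hersch--Payne--Schiffer inequalities~\cite{HPS74}. For $k\geq1$, let $\sigma_{K,k}$ be the supremum of the numbers $\sigma$ for which there is a subspace $S\subset L^2(\mu)$ of dimension $k$ with
\[
\sigma\operatorname{dist}_{L^2(\mu)}(u,S)^2\le\E_K(u)\qquad\text{for all }u\in H^1(\Omega).
\]
Then $\sigma_{K,k}\,\mu(\partial\Omega)\le2\pi k$.

Indeed, normalize as in Section~\ref{sec:main}, and let $\sigma>0$ and $S$ be as above. The space $S$ contains the constants, so there is $F=\sum_{j=1}^kc_je^{ijs}\ne0$ orthogonal to $S$. We repeat the proof with $g_\theta:=\operatorname{Im}\sum_jj^{-1}c_je^{i(js-\theta)}$, for which $\partial_\tau g_\theta=\rho\operatorname{Re}(e^{-i\theta}F)$. Then~\eqref{eq:chain} becomes $\pi\sum_jj^{-1}|c_j|^2\le\frac\pi\sigma\sum_j|c_j|^2$, whence $\sigma\le k$.

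For Riemannian metrics $\sigma_{K,k}$ is the $k$-th non-zero eigenvalue, and the bound is sharp by~\cite{GP10}. For general $K$ and $k\ge2$ we do not claim that $\sigma_{K,k}$ is an eigenvalue, and we do not know whether the same bound holds for the Lusternik--Schnirelmann eigenvalues.
\end{rem}

\end{document}
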